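# On the Mixing Rates at which Nonrealizable Sequence Prediction Becomes Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbols from a finite alphabet arrive one at a time, and a forecaster must announce the conditional distribution of each before seeing it. The law of the data is arbitrary. The forecaster is compared, in expected average KL divergence, with a class of stationary processes used as predictors. One can ask for accurate forecasts whenever some member of the class is accurate (the non-realizable problem), or for forecasts as good as those of every member on all data (the fully agnostic problem). Both problems are known to be solvable for finite-memory processes and unsolvable for all stationary processes.

We find the exact boundary in terms of $\alpha$-, $\beta$-, $\varphi$- and $\psi$-mixing. For the stationary processes whose $\alpha$- or $\beta$-mixing coefficients are bounded by $a_m$, the answer is determined by
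$$\sigma=\limsup_{k\to\infty}\sum_{k<m\le 2^k}\frac1{\log(1/a_m)} .$$
The non-realizable problem is solvable if and only if $\sigma<\infty$, and the agnostic problem if and only if $\sigma=0$. In particular, exponential mixing suffices for neither. We also determine exactly which processes can be predicted by exponentially $\beta$-mixing stationary ones. Under $\varphi$-mixing the non-realizable problem is always solvable, and the agnostic one is solvable if and only if $\liminf a_m^{1/m}=0$. Under $\psi$-mixing both are always solvable. One classical predictor is a solution in all the solvable cases.

## 1. Introduction

Suppose that the symbols $x_1,x_2,\dots$ of a finite alphabet are drawn from an unknown law $\nu$, and that at each step we have to forecast the probabilities of the next symbol. A forecasting rule is itself a law on infinite sequences. A set $\mathcal C$ of laws can therefore serve as a hypothesis about the data or as a stock of predictors.

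D. Ryabko (2011) used this observation to pose three problems about the same set $\mathcal C$. Problem 1 is to predict every member of $\mathcal C$. Problem 2 is to predict every law that some member of $\mathcal C$ predicts. Problem 3 is to predict every law at least as well as each member of $\mathcal C$ does. He showed that the problems coincide in total variation and differ in expected average KL divergence, which is the loss considered here.

The main natural example of this difference is the set of stationary processes. Problem 1 for this set was solved by B. Ryabko (1988), using a mixture of Markov predictors of all orders. Problem 3 is solvable for finite-memory processes but not for all stationary ones (D. Ryabko, 2011). The positive result has counterparts for finite-state compressors and predictors (Ziv and Lempel, 1978; Feder, Merhav and Gutman, 1992). D. Ryabko and B. Ryabko (2015) then proved that even Problem 2 is unsolvable for hidden Markov processes with countably many states, while finitely many states cause no difficulty. See D. Ryabko (2020) for an account of these results.

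Between finite memory and mere stationarity lie the mixing conditions, which are the usual nonparametric assumptions on time series (Yu, 1994; Bradley, 2005). The results above say little about them. The known counterexample for Problem 2 is based on a chain whose return times have polynomial tails. The one for Problem 3 mixes at the rate $(2/3)^m$. They leave open whether a faster rate, such as a sufficiently fast exponential one, makes the problems solvable.

In this work we answer this question for every rate and every finite alphabet. For the stationary processes whose mixing coefficients are bounded by $a_m$, and with $\sigma(a)$ as in the abstract, the problems are solvable in the following cases.

| Coefficient | Problem 1 (known) | Problem 2 | Problem 3 |
|---|---|---|---|
| $\alpha$ or $\beta$ | always | iff $\sigma(a)<\infty$ | iff $\sigma(a)=0$ |
| $\varphi$ | always | always | iff $\liminf a_m^{1/m}=0$ |
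| $\psi$ | always | always | always |

Whenever a solution exists, the mixture of Markov predictors is one. When $\sigma(a)=\infty$, every predictor is as bad as uniform guessing on some data that a member of the class predicts with vanishing error. This case includes all exponential rates, and even $a_m=2^{-m\log m\log\log m}$. We also show that a law is predicted by some exponentially $\beta$-mixing stationary process if and only if the mutual information between its past and its future grows sublinearly. This holds, for example, for every deterministic sequence.

The closest methods come from large deviations. Bryc and Dembo (1996) proved the large deviation principle for $\alpha$-mixing at the rate $\exp(-m\log^{1+\epsilon}m)$ and for superexponential $\varphi$-mixing. See also Bryc (1992) for $\psi$-mixing, and Bryc and Smolenski (1993) for exponential bounds under $\varphi$-mixing. Our positive results use the recursive removal of gaps found in this literature and in Merlevède, Peligrad and Rio (2009). The threshold for prediction involves only the window $(k,2^k]$, because a predictor can learn what happens on shorter scales. The main negative results rest on a construction of fast-mixing stationary processes from signed corrections on many scales. Their positivity is proved by an induction of the kind used for the Lovász local lemma (Shearer, 1985; Scott and Sokal, 2005).

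## 2. Notation and Definitions

The alphabet $\mathcal X$ is finite and has at least two letters. Logarithms are binary, and $M:=\log|\mathcal X|$. A *process* is a probability measure on $\mathcal X^\infty$, and $U$ is the uniform i.i.d. process. For a word $y$ we write $\mu(y)$ for the probability that the sequence begins with $y$. The symbols at the positions in an interval $I$ form the word $x_I$. A *dyadic interval of level $j$* is a set $\{r2^j+1,\dots,(r+1)2^j\}$ with $r\ge0$. We write $\|\cdot\|$ for the $L^1$ norm of a signed measure, so that the total variation distance is half the norm of the difference.

**Definition 1.** For processes $\nu,\rho$ let
$$d_n(\nu,\rho):=\mathbf E_\nu\log\frac{\nu(x_{1..n})}{\rho(x_{1..n})},\qquad l(\nu,\rho):=\limsup_{n\to\infty}\frac1n d_n(\nu,\rho).$$
We say that $\rho$ *predicts* $\nu$ if $l(\nu,\rho)=0$. The set of processes predicted by at least one member of $\mathcal C$ is denoted $\mathcal C^+$.

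Note that $l(\nu,U)\le M$ for all $\nu$. We use two standard facts: $d_n$ is nondecreasing in $n$, and every event $E$ determined by $x_{1..n}$ satisfies
$$d_n(\nu,\rho)\ge\nu(E)\log\frac1{\rho(E)}-1.\tag{1}$$

**Definition 2.** Let $\mu$ be stationary and $m\ge1$. Let $k$ range over the positive integers, $A$ over the non-null events determined by $x_{1..k}$, and $B$ over those determined by $x_{k+m},x_{k+m+1},\dots$. Put
$$\alpha(m):=\sup|\mu(A\cap B)-\mu(A)\mu(B)|,$$
$$\varphi(m):=\sup|\mu(B|A)-\mu(B)|,\qquad \psi(m):=\sup\Big|\frac{\mu(B|A)}{\mu(B)}-1\Big|.$$
Let $\beta(m)$ be the supremum over $k$ of the total variation distance between the joint law of $x_{1..k}$ and $(x_{k+m},x_{k+m+1},\dots)$ and the product of their laws.

A process is called $\alpha$-mixing if $\alpha(m)\to0$, and likewise for the other coefficients. One has $\alpha\le\beta\le\varphi\le\psi$ (Bradley, 2005).

**Definition 3.** A *rate* is a nonincreasing sequence $a=(a_m)_{m\ge1}$ in $[0,1/2]$ that tends to $0$. The class $\mathcal S_\alpha(a)$ consists of all stationary processes with $\alpha(m)\le a_m$ for every $m$. The classes $\mathcal S_\beta(a)$, $\mathcal S_\varphi(a)$ and $\mathcal S_\psi(a)$ are defined in the same way. Put $\lambda_m:=\log(1/a_m)\in[1,\infty]$ and
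$$\sigma(a):=\limsup_{k\to\infty}\sum_{k<m\le2^k}\frac1{\lambda_m}.$$

## 3. Sequence Prediction Problems

Given a set $\mathcal C$ of processes, the problems of D. Ryabko (2011) ask for a process $\rho$ with the following properties.

**Problem 1** (realizable). $\rho$ predicts every $\nu\in\mathcal C$.

**Problem 2** (non-realizable). $\rho$ predicts every $\nu\in\mathcal C^+$.

**Problem 3** (fully agnostic). $l(\nu,\rho)\le l(\nu,\mu)$ for every $\mu\in\mathcal C$ and every process $\nu$.

A solution to any of these solves the preceding ones.

All our positive results concern one predictor. Let $R_h$ be the add-one predictor of order $h$. It is uniform on the first $h$ symbols. Afterwards it gives a letter $b$ the probability $(n_b+1)/(\sum_{b'}n_{b'}+|\mathcal X|)$, where $n_b$ counts how often $b$ has followed the current context of length $h$. Put
$$R:=\sum_{h\ge0}\frac{R_h}{(h+1)(h+2)}.$$
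Up to the choice of smoothing and weights, this is the predictor of B. Ryabko (1984, 1988). The standard bound for the add-one rule (see Cesa-Bianchi and Lugosi, 2006, Chapter 9), applied in each context, gives
$$R_h(x_{1..n})\ge|\mathcal X|^{-h}(n+1)^{-|\mathcal X|^{h+1}}\prod_{t=h+1}^nq(x_t|x_{t-h..t-1})\tag{2}$$
for every transition kernel $q$ of order $h$. We need a uniform version of the familiar fact that $R$ competes with block codes.

**Lemma 4.** As $N\to\infty$, uniformly in $k\le\sqrt{\log N}$, in distributions $Q$ on $\mathcal X^k$ and in $x\in\mathcal X^N$,
$$R(x)\ge2^{-o(N)}\prod_{l=1}^{\lfloor N/k\rfloor}Q(x_{(l-1)k+1..lk}).$$
In particular, $R(x)\ge2^{-MN-o(N)}$.

*Proof.* Write the product as $2^{-A}$, and assume $A<\infty$. Let $r:=\lfloor\log N/(2M)\rfloor$. For $0\le s<k$ consider the law on $\mathcal X^r$ that produces $s$ uniform letters, then as many independent $Q$-blocks as fit, and then uniform letters. Let $Q'$ be the average of these $k$ laws. Each of the blocks $x_{(l-1)k+1..lk}$ lies in at most $r$ windows of length $r$, so
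$$\sum_{t=0}^{N-r}-\log Q'(x_{t+1..t+r})\le rA+N(\log k+2kM).$$
By the chain rule, there is an $h<r$ for which
$$\sum_{t=0}^{N-r}-\log Q'(x_{t+h+1}|x_{t+1..t+h})\le A+\frac{N(\log k+2kM)}r=A+o(N).$$
Here $Q'(\cdot|\cdot)$ is the conditional law of letter $h+1$ given the first $h$ letters. Apply (2) to this kernel with $n=N-r+h+1$, noting that $|\mathcal X|^{h+1}\le\sqrt N$. The remaining letters cost at most $r\log(N+|\mathcal X|)$ bits, and the weight of $R_h$ costs $O(\log r)$ bits. ∎

The next lemma reduces Problems 2 and 3 to moment bounds under the members of $\mathcal C$ themselves. For $\eta>0$ define the Rényi divergence rate
$$\Delta_\eta(\mu):=\limsup_{N\to\infty}\frac1{\eta N}\log\mathbf E_\mu\Big(\frac{\mu(x_{1..N})}{R(x_{1..N})}\Big)^\eta\ \ge0.$$

**Lemma 5.**

(i) If $\inf_\eta\Delta_\eta(\mu)=0$, then $R$ predicts every process that $\mu$ predicts.

(ii) If $\Delta_\eta(\mu)=0$ for all $\eta$, then
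$$\max_{x\in\mathcal X^N}\log\frac{\mu(x)}{R(x)}=o(N),\tag{3}$$
and hence $l(\nu,R)\le l(\nu,\mu)$ for every process $\nu$.

*Proof.* All likelihoods are taken at $x_{1..N}$. If $d_N(\nu,\mu)<\infty$, Jensen's inequality gives
$$\eta\,\mathbf E_\nu\log\frac\mu R-d_N(\nu,\mu)=\mathbf E_\nu\log\Big[\Big(\frac\mu R\Big)^\eta\frac\mu\nu\Big]\le\log\mathbf E_\mu\Big(\frac\mu R\Big)^\eta.$$
Therefore $l(\nu,R)\le(1+1/\eta)\,l(\nu,\mu)+\Delta_\eta(\mu)$, which proves (i).

Under the assumption of (ii), Lemma 4 gives, uniformly in $x$,
$$\Big(\frac{\mu(x)}{R(x)}\Big)^{1+\eta}\le\frac1{R(x)}\,\mathbf E_\mu\Big(\frac\mu R\Big)^\eta\le2^{MN+o(N)}.$$
Since $\eta$ can be arbitrarily large, (3) follows. ∎

## 4. Prediction with $\alpha$- and $\beta$-Mixing Processes

The following is our main result.

**Theorem 6.** Let $a$ be a rate and let $\mathcal S_\beta(a)\subseteq\mathcal C\subseteq\mathcal S_\alpha(a)$.

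(i) If $\sigma(a)=0$, then $R$ solves Problem 3 for $\mathcal C$. Moreover, (3) holds for every $\mu\in\mathcal C$.

(ii) If $0<\sigma(a)<\infty$, then $R$ solves Problem 2 for $\mathcal C$, and Problem 3 has no solution.

(iii) If $\sigma(a)=\infty$, then Problem 2 has no solution. Moreover, for every $\rho$ there is a $\nu\in\mathcal C^+$ with $l(\nu,\rho)\ge M$.

All three cases occur. Let $\Lambda(x):=x$ on $[1,e]$ and $\Lambda(x):=x\Lambda(\ln x)$ for $x>e$. Thus $\Lambda(x)=x\cdot\ln x\cdot\ln\ln x\cdots$, with all the factors that exceed $1$. Differentiation shows that $\int_x^{e^x}dt/\Lambda(t)=1$ for all $x\ge1$. Also, $\int_{2^k}^{e^k}dt/\Lambda(t)=\int_{k\ln2}^kdt/\Lambda(t)\to0$. Hence the rate $a_m=2^{-\Lambda(m)}$ has $\sigma(a)=1$. If $\lambda_m/\Lambda(m)\to\infty$ we are in case (i), and if $\lambda_m/\Lambda(m)\to0$ we are in case (iii).

To see where $\sigma$ comes from, put
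$$G(s):=|\{m:\lambda_m<s\}|,\qquad T(c;i,J):=\sum_{i<j\le J}2^{-j}G(c2^j).$$
Thus $a_m>2^{-s}$ exactly when $m\le G(s)$. On a block of length $n$, the probabilities that matter are exponentially small in $n$. To treat the two halves of the block as independent, one must therefore discard about $G(n)$ letters between them. From $N$ symbols, a predictor can learn the statistics of blocks of length about $\log N$. What it cannot learn is accounted for by the letters discarded on the scales between $\log N$ and $N$. The sum $T$ measures their proportion, and it is comparable to $\sigma$.

**Lemma 7.** Let $c>0$ and $i(J):=\lceil3\log J\rceil$. Then
$$\limsup_{J\to\infty}T\big(c;\tfrac13\log J,J\big)\le4c\,\sigma(a),\qquad\limsup_{J\to\infty}T(c;i(J),J)\ge\frac{c\,\sigma(a)}4.$$

*Proof.* We have $T(c;i,J)=\sum_mt_m$, where $t_m$ is the sum of $2^{-j}$ over those $j\in(i,J]$ for which $c2^j>\lambda_m$.

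For the first inequality, assume $\sigma(a)<\infty$. The sums of $1/\lambda_{m'}$ over $m/2<m'\le m$ are then bounded. By monotonicity $m/\lambda_m$ is bounded, so $G(s)=O(s)$. We have $t_m\le\min(2J^{-1/3},2c/\lambda_m)$, and $t_m=0$ for $m>G(c2^J)$. Put $k:=\lfloor J^{1/4}\rfloor$. The terms with $m\le k$ contribute $o(1)$. For large $J$, all other nonzero terms have $m\in(k,2^k]\cup(2^k,2^{2^k}]$. They contribute at most $4c\,\sigma(a)+o(1)$.

For the second inequality, assume that its left side $\tau$ is finite. If $i$ is an integer and $c2^i\le\lambda_m<c2^J$, then $t_m\ge c/(2\lambda_m)$. Given $k$, put $J_1:=2k$, $J_2:=i(J_1)$ and $J_3:=i(J_2)$, so that $2^{J_3}=O(\log^3k)$. For large $k$ we have $\lambda_k\ge c2^{J_3}$, since otherwise $T(c;J_3,J_2)\ge k2^{-J_3-1}>\tau+1$. Treating separately the terms with $\lambda_m\ge c2^{J_1}$, we obtain
$$\sum_{k<m\le2^k}\frac1{\lambda_m}\le\frac2c\big(T(c;J_3,J_2)+T(c;J_2,J_1)\big)+\frac{2^k}{c4^k}.$$
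Hence $\sigma(a)\le4\tau/c$. ∎

Both positive statements of Theorem 6 follow from the next bound. The factor $1/q$ in it is obtained by descending $q$ dyadic scales at once, which costs little when $\eta$ is small. This factor is what makes Problem 2 solvable for every finite $\sigma$.

**Theorem 8.** For every $\mu\in\mathcal S_\alpha(a)$, every $\eta>0$ and every integer $q\ge1$,
$$\Delta_\eta(\mu)\le\frac{8M^2(1+\eta2^q)}q\,\sigma(a).$$

*Proof.* Assume $\sigma(a)<\infty$. Put $K:=2^q$, $c:=(1+\eta K)M$ and $J:=\lfloor\log N\rfloor$. Let $k:=2^i$, where the integer $i\in(\frac13\log J,\frac12\log J]$ will be chosen later.

For a word $y$ let $f(y):=|\mathcal X|^{|y|}\mu(y)$. Let $F(y)\ge1$ be the maximum of $f$ over all contiguous subwords of $y$, including the empty one. For an interval $I$ define
$$W_I:=\prod_BF(x_{B\cap I}),\qquad\Phi(I):=\mathbf E_\mu\Big(\frac{f(x_I)}{W_I}\Big)^\eta,$$
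where $B$ runs over the dyadic intervals of level $i$.

The function $|\mathcal X|^{-k}F$ has sum at most $(k+1)^2$ over $\mathcal X^k$. Apply Lemma 4 to its normalization, using $F(y)\le|\mathcal X|^{|y|}$ for the last incomplete block. Since $k\to\infty$, this gives $|\mathcal X|^{-N}W_{[1,N]}\le2^{o(N)}R(x_{1..N})$. Consequently,
$$\mathbf E_\mu(\mu/R)^\eta\le2^{o(N)}\Phi([1,N]).\tag{4}$$

For $j\ge i$ let $\Phi_j$ be the supremum of $\Phi(I)$ over all intervals, including the empty one, that lie within a dyadic interval of level $j$. Then $\Phi_j\ge1$ and $\Phi_i=1$. Put $n:=2^j$ and $g:=G(cn)$. We claim that if $I$ meets $L$ dyadic intervals of level $j$, where $1\le L\le K$, then
$$\Phi(I)\le\big(2^{2+\eta}|\mathcal X|^{\eta g}\Phi_j\big)^L.\tag{5}$$

Intersect $I$ with these $L$ intervals, and delete the first $g$ positions of each intersection (all of it, if it is shorter). Call the results $I_1,\dots,I_L$ and let $u_l:=x_{I_l}$. Write $\mu(u_1,\dots,u_l)$ for the probability of seeing these words at these positions. Call an outcome *good* if
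$$\mu(u_1,\dots,u_l)\le2\mu(u_1,\dots,u_{l-1})\mu(u_l)\quad\text{for all }l\le L.$$

Fix $l$ and a value of $u_l$. Let $E$ be the event that this value occurs, and let $A$ be the event that $u_1,\dots,u_{l-1}$ violate the inequality with this value. Then $\mu(A\cap E)\ge2\mu(A)\mu(E)$, so
$$\mu(A\cap E)\le2\big(\mu(A\cap E)-\mu(A)\mu(E)\big)\le2a_{g+1}\le2^{1-cn}.$$
The outcomes that are not good thus have probability at most $2L|\mathcal X|^n2^{-cn}=2L|\mathcal X|^{-\eta Kn}$. Since $f(x_I)/W_I\le|\mathcal X|^{Kn}$, they contribute at most $2L$ to $\Phi(I)$.

On good outcomes we have $\mu(u_1,\dots,u_L)\le2^L\prod_l\mu(u_l)$, and hence $f(x_I)\le2^L|\mathcal X|^{Lg}\prod_lf(u_l)$. Also, $W_I\ge\prod_lW_{I_l}$. The good outcomes therefore contribute at most $(2^{1+\eta}|\mathcal X|^{\eta g}\Phi_j)^L$. This bound is at least $2L$, and (5) follows.

Put $t_j:=2^{-j}(2+\eta+\eta MG(c2^j))$. By (5),
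$$2^{-j-q}\log\Phi_{j+q}\le2^{-j}\log\Phi_j+t_j.$$
Let $j$ be the largest of $i,i+q,i+2q,\dots$ with $2^j\le N$. The interval $[1,N]$ meets $L\le K$ dyadic intervals of level $j$, and $L2^j\le2N$. One more application of (5) yields
$$\log\Phi([1,N])\le2N(t_i+t_{i+q}+\dots+t_j).$$
For large $N$ there are $q$ consecutive admissible values of $i$. For one of them, the sum in parentheses is at most
$$\frac1q\sum_{\frac13\log J<j'\le J}t_{j'}\le\frac{4\eta Mc\,\sigma(a)}q+o(1),$$
by Lemma 7. Together with (4), this proves the theorem. ∎

For the negative statements we show that the losses allowed by this argument really occur. A single process with the prescribed mixing rate can gain on every scale, and it can do so on infinitely many unrelated targets.

**Theorem 9.** Let $a$ be a rate and let $0<\epsilon\le1$. There is an $i_0$, depending only on $\epsilon$ and $|\mathcal X|$, with the following property. Suppose that for each $J$ in a set $\mathcal J$ of positive integers we are given:

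- integers $0\le h_J\le i_J\le J$ with $i_J\ge\max(i_0,3\log J)$;
- a distribution $P_J$ on $\mathcal X^{2^J}$ under which the words on the dyadic intervals of level $h_J$ are independent;
- a number $\delta_J\in(0,M]$ satisfying
$$\delta_J\,T(\delta_J;i_J,J)\ge16(M+\epsilon-\delta_J).\tag{6}$$

Then there are a process $\mu\in\mathcal S_\beta(a)$ and a function $Z$ on words, which is a probability distribution on each $\mathcal X^n$, such that
$$\mu(y^1\cdots y^r)\ge2^{-r-1}Z(y^1)\cdots Z(y^r)\quad\text{for all words }y^1,\dots,y^r,\tag{7}$$
$$Z(y)\ge2^{-\delta'_J2^J}P_J(y)\quad\text{for all }J\in\mathcal J,\ y\in\mathcal X^{2^J},\tag{8}$$
where $\delta'_J:=\delta_J+4\cdot2^{-i_J/3}+(M+1)2^{h_J-i_J}$.

The proof is given in Section 7.

*Proof of Theorem 6.* Let $\mu\in\mathcal C$. If $\sigma(a)=0$, Theorem 8 gives $\Delta_\eta(\mu)=0$ for all $\eta$. If $\sigma(a)<\infty$, it gives $\Delta_{2^{-q}}(\mu)\le16M^2\sigma(a)/q\to0$. Lemma 5 now yields the positive statements.

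For the negative statements we choose $\epsilon$ and two sequences $\delta_s,L_s$, $s\ge1$, as follows.

- In case (ii), take $\delta<M$ close to $M$ and $\epsilon$ small, so that $\delta^2\sigma(a)/4>16(M+\epsilon-\delta)$. Take $L$ with $\delta/L<M/(L+1)$. Put $\delta_s:=\delta$ and $L_s:=L$.
- In case (iii), put $\epsilon:=1$, $\delta_s:=1/s^2$ and $L_s:=1/s$.

By Lemma 7, for each $s$ there are infinitely many $J$ for which (6) holds with $\delta_J=\delta_s$ and $i_J=i(J)$. Choose such a $J_s$, put $h_{J_s}:=0$, and let $N_s:=2^{J_s}$ and $m_s:=\lceil L_sN_s\rceil$. Let the $J_s$ increase so fast that
$$i_0\le i(J_s)\le J_s,\qquad\delta'_{J_s}\le\delta_s+s^{-2},\qquad m_s\ge s^2+s\sum_{t<s}(m_t+N_t).$$
The intervals $B_s:=(m_s,m_s+N_s]$ are then disjoint.

Let $\rho$ be any predictor. Choose words $w^s$ with $\rho(x_{B_s}=w^s)\le|\mathcal X|^{-N_s}$. Apply Theorem 9 with $P_{J_s}$ the point mass at $w^s$, obtaining $\mu\in\mathcal C$ and $Z$. Let $\nu$ write $w^s$ on each $B_s$, and let it fill the stretches before and between these intervals independently, each according to $Z$.

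By (1), $d_{m_s+N_s}(\nu,\rho)\ge MN_s-1$. On the other hand, for $m_s<n\le m_{s+1}$, inequalities (7) and (8) give
$$d_n(\nu,\mu)\le d_{m_{s+1}}(\nu,\mu)\le2s+2+\sum_{t\le s}\delta'_{J_t}N_t=\delta'_{J_s}N_s+o(m_s).$$
Therefore
$$l(\nu,\mu)\le\limsup_s\frac{\delta_s+s^{-2}}{L_s},\qquad l(\nu,\rho)\ge\limsup_s\frac M{1+L_s}.$$
In case (ii) this shows $l(\nu,\mu)<l(\nu,\rho)$. In case (iii) it shows $l(\nu,\mu)=0$ and $l(\nu,\rho)\ge M$. ∎

For exponential rates we can describe $\mathcal S_\beta(a)^+$ exactly. Write $I_\nu$ for mutual information under $\nu$, and put
$$\iota_n(\nu):=\max_{k<n}I_\nu(x_{1..k};x_{k+1..n}).$$
This is a form of the predictive information of Bialek, Nemenman and Tishby (2001).

**Theorem 10.** The following statements about an arbitrary process $\nu$ are equivalent.

(i) $\nu$ is predicted by a stationary process whose $\beta$-mixing coefficients decay exponentially.

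(ii) For every $\kappa\ge1$, $\nu$ is predicted by a stationary process with $\beta(m)\le2^{-\kappa m}$ for all $m$.

(iii) $\iota_n(\nu)=o(n)$.

*Proof.* Clearly (ii) implies (i).

Suppose that $\mu$ is as in (i). Fix $\theta>0$, and put $g:=\lceil\theta n\rceil$, $u:=x_{1..k}$ and $v:=x_{k+g+1..n}$, where $v$ may be empty. The event $E:=\{\mu(u,v)>2\mu(u)\mu(v)\}$ has $\mu(E)\le2\beta(g+1)$, which is exponentially small in $n$. By (1), $\nu(E)=o(1)$ uniformly in $k$.

Let $\bar\mu:=(\mu+U)/2$. The ratio $\mu(u,v)/(\bar\mu(u)\bar\mu(v))$ is at most $8$ outside $E$ and at most $4|\mathcal X|^n$ on $E$. Mutual information does not exceed the divergence from any product law, so
$$I_\nu(u;v)\le\mathbf E_\nu\log\frac{\nu(u,v)}{\bar\mu(u)\bar\mu(v)}\le d_n(\nu,\mu)+3+\nu(E)Mn=o(n).$$
Restoring the omitted letters adds at most $Mg$. Since $\theta$ is arbitrary, (iii) follows.

Now assume (iii), and let $a_m:=2^{-\kappa m}$. Choose integers $g_J\to\infty$ so slowly that $g_J\le J/4$ and $4^{g_J}\iota_{2^J}(\nu)=o(2^J)$. For large $J$ put $h_J:=J-2g_J$, $i_J:=J-g_J$ and $\delta_J:=g_J^{-1/3}$. Let $P_J$ be the product of the marginals of $\nu$ on the $4^{g_J}$ dyadic intervals of level $h_J$ in $[1,2^J]$.

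Since $G(s)\ge s/\kappa-1$, the left side of (6) is at least $g_J^{1/3}/\kappa-1$. Thus Theorem 9 applies, with $\epsilon=1$, to the set of all sufficiently large $J$, and $\delta'_J\to0$. By the chain rule, the divergence of the law of $x_{1..2^J}$ under $\nu$ from $P_J$ is at most $4^{g_J}\iota_{2^J}(\nu)$. The resulting process $\mu$ therefore satisfies
$$d_{2^J}(\nu,\mu)\le4^{g_J}\iota_{2^J}(\nu)+\delta'_J2^J+2=o(2^J).$$
Monotonicity of $d_n$ gives (ii). ∎

Condition (iii) holds for all deterministic sequences, for all time-inhomogeneous Markov chains on $\mathcal X$, and for all stationary processes, ergodic or not. Thus the existence of an accurate stationary, exponentially mixing predictor forces neither stationarity nor mixing on the data.

## 5. Prediction with $\varphi$- and $\psi$-Mixing Processes

The coefficients $\varphi$ and $\psi$ control the future after every past, however unlikely. This changes the answer, and it separates Problems 2 and 3 over a wide range of rates.

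**Theorem 11.**

(i) $R$ solves Problem 2 for the set of all stationary $\varphi$-mixing processes.

(ii) $R$ solves Problem 3 for the set of all stationary $\psi$-mixing processes.

(iii) Problem 3 for $\mathcal S_\varphi(a)$ has a solution if and only if $\liminf_ma_m^{1/m}=0$. In this case $R$ is a solution.

For the negative part we need a process that gains steadily along a prescribed sequence, yet forgets any past at an arbitrarily fast exponential rate.

**Lemma 12.** For every $c\in(0,1)$ there is a $\gamma>0$ such that, for every $t\in\mathcal X^\infty$, some process $Q$ that is positive on all words has the following properties.

(a) $Q(t_{1..n})=((1+\gamma)/|\mathcal X|)^n$ for all $n$.

(b) For all $n,m\ge0$ and $u\in\mathcal X^n$, the conditional law of $(x_{n+m+1},x_{n+m+2},\dots)$ given $x_{1..n}=u$ is within $c^{m+1}$ of $U$ in norm.

*Proof.* Fix an integer $L\ge48$ with $2^{1-L/48}\le c$. For each $k$, partition $[1,k]$ from right to left into $L$ cells of length $1$, then $L$ cells of length $2$, then $L$ cells of length $4$, and so on. The leftmost cell may be incomplete. Position $k-r$ lies in a cell whose full length $b$ satisfies $r/(2L)<b\le r/L+1$.

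Let $f_k(x_{1..k})$ be a product with one factor for each cell $B$. The factor is $1$ if $x_B=t_B$. Otherwise it is $-1/(|\mathcal X|^{|B|}-1)$ for a complete cell and $0$ for an incomplete one. All factors are bounded by $1$ in absolute value. Under $U$, the factor of a complete cell has mean zero and mean absolute value at most $2^{1-|B|}$. Moreover,
$$|f_k|\le2^{1-r/(2L)}\quad\text{if }x_{k-r}\ne t_{k-r}.\tag{9}$$

Define
$$F_n:=1+\sum_{k=1}^n\gamma(1+\gamma)^{k-1}f_k,\qquad Q(x_{1..n}):=|\mathcal X|^{-n}F_n,$$
where $1+\gamma\le2^{1/(4L)}$. Since $\{k\}$ is a cell of $f_k$, the sequence $F_n$ is a martingale under $U$. Let $\tau\le n$ be the length of the longest common prefix of $u\in\mathcal X^n$ and $t$. By (9),
$$|F_n(u)-(1+\gamma)^\tau|\le2\gamma(1+\gamma)^\tau\sum_{r\ge0}2^{-r/(4L)}\le\tfrac12(1+\gamma)^\tau,$$
provided that $\gamma$ is small enough in terms of $L$. Thus $Q$ is a process, it is positive on all words, and (a) holds by construction.

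To prove (b), fix $x_{1..n}=u$ and, for $k>n$, average $f_k$ uniformly over $x_{n+1..n+m}$. Let $N_k$ be the $L^1(U)$ norm of the result, as a function of the later letters. If $k\le n+m$, then $N_k=0$. Otherwise write $k=n+m+\ell$. There are three bounds on $N_k$.

- If $m\ge3(\ell/L+1)$, the interval $[n+1,n+m]$ contains a complete cell, so $N_k=0$.
- The complete cells of length at least $2$ that lie within the last $\ell$ positions cover at least $\ell/2-L$ positions. Hence $N_k\le2^{L/2-\ell/4}$.
- By (9), $N_k\le2^{1-(n-\tau)/(2L)}$. (This is trivial if $\tau=n$.)

The geometric mean of the last two bounds gives $N_k\le2^{L-(n-\tau)/(4L)-\ell/8}$. The norm in (b) is therefore at most
$$\sum_{k>n}\frac{\gamma(1+\gamma)^{k-1}N_k}{F_n(u)}\le\gamma2^{L+1}\sum_{\ell>L(m/3-1)}2^{m-\ell/16}\le\gamma C_L2^{m(1-L/48)},$$
where $C_L$ depends only on $L$. It remains to take $\gamma\le c/C_L$. ∎

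*Proof of Theorem 11.* Let $\mu$ be stationary, and fix integers $k>g\ge1$. Cut the sequence into blocks of length $k$, and let $v_l$ consist of the last $k-g$ letters of block $l$. With $\bar\mu:=(\mu+U)/2$, put
$$Y_l:=\frac{\mu(v_l\mid x_{1..(l-1)k})}{\bar\mu(v_l)},$$
where the numerator is the conditional probability of seeing $v_l$ at its positions. Apply Lemma 4 to the law that gives a block ending in $v$ the probability $|\mathcal X|^{-g}\bar\mu(v)$. This yields
$$\frac{\mu(x_{1..N})}{R(x_{1..N})}\le2^{o(N)}\prod_{l\le N/k}|\mathcal X|^gY_l.$$

Always $Y_l\le2|\mathcal X|^k$. Moreover, $Y_l\le4$ unless the numerator exceeds $2\mu(v_l)$, an event of conditional probability at most $2\varphi(g)$. Taking conditional expectations block by block, we obtain
$$\Delta_\eta(\mu)\le\frac{Mg+2}k+\frac1{\eta k}\log\big(1+2\varphi(g)|\mathcal X|^{\eta k}\big).$$

If $\varphi(g)\to0$, take $k=g^2$ and $\eta=1/k$. This shows $\inf_\eta\Delta_\eta(\mu)=0$. If $\liminf\varphi(g)^{1/g}=0$, fix $\eta$ and an integer $L\ge2$, take $k=Lg$, and let $g\to\infty$ along a sequence on which $\varphi(g)|\mathcal X|^{\eta Lg}\le1$. This gives $\Delta_\eta(\mu)\le M/L$, and so $\Delta_\eta(\mu)=0$. Finally, if $\psi(g)<\infty$, then $Y_l\le2+2\psi(g)$, and letting $k\to\infty$ again gives $\Delta_\eta(\mu)=0$. By Lemma 5, all the positive statements follow.

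Suppose now that $\liminf a_m^{1/m}>0$, so that $a_m\ge c^m$ for some $c\in(0,1)$ and all $m$. Given $\rho$, choose $t$ letter by letter so that $\rho(t_{1..n})\le|\mathcal X|^{-n}$, and take $Q$ from Lemma 12. We make $Q$ stationary by random restarts, as in the counterexample of D. Ryabko (2011). Mark each integer independently with probability $p>0$, where $(1-p)(1+\gamma)>1$. At each mark start an independent copy of $Q$, and output it until the next mark. Call the resulting stationary process $\mu$.

Condition on all marks and outputs up to time $k$. The output from time $k+m+1$ on is determined by the future marks, the future copies of $Q$, and the letters of the current copy from time $k+m+1$ on. The first two are independent of the past. By Lemma 12(b), the conditional law of this output is within $c^{m+1}/2$, in total variation, of a law that does not depend on the past. Hence $\varphi(m+1)\le c^{m+1}$ for all $m\ge0$, so $\mu\in\mathcal S_\varphi(a)$.

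Finally, $\mu(t_{1..n})\ge p(1-p)^{n-1}Q(t_{1..n})$. The point mass $\nu$ at $t$ therefore satisfies $l(\nu,\mu)<M\le l(\nu,\rho)$. ∎

## 6. Discussion

When the data are generated by a stationary process, no mixing assumption is needed to predict them. When stationary processes serve only as predictors, we have seen exactly how much mixing is needed, and for $\alpha$ and $\beta$ it is more than exponential. The reason is that a process can predict data that are very unlikely under the process itself, and these two coefficients impose little on unlikely events. The results also give natural classes that separate Problem 2 from Problem 3, such as the set of all stationary $\varphi$-mixing processes.

Several questions remain. For $0<\sigma(a)<\infty$ we have not found the smallest achievable value of $\sup_{\mu,\nu}(l(\nu,\rho)-l(\nu,\mu))$. Theorem 10 describes $\mathcal S_\beta(a)^+$ only for exponential rates, and it would be interesting to describe it for faster ones. Finally, the proofs rely on the likelihood form of the KL loss, and we do not know whether the same thresholds hold for other measures of prediction quality.

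## 7. Proof of Theorem 9

The idea is as follows. Split a block into cells, and take the product over the cells of the differences "target law minus filler law". This signed measure vanishes when any one cell is summed out, so it creates no dependence across a gap that contains a cell. Its leading term is the target law on the whole block. Every other term replaces the target by filler in at least one cell, and such configurations have already received enough mass from the shorter scales to absorb a negative coefficient. In this way each scale makes the target a little more likely.

Put
$$\zeta_n:=2^{-n^{2/3}+(2M+6)\sqrt n}\quad\text{for }n>2^{i_0},$$
and $\zeta_n:=0$ otherwise. Choose $i_0\ge4$ so large that
$$4\sum_nn\zeta_n\le1-2^{-\epsilon}\le\tfrac12,\tag{10}$$
and that $n^{1/3}+1\le\sqrt n$ and $1+M\sqrt n\le n^{2/3}$ for all $n>2^{i_0}$.

*Step 1: the budgets.* Fix $J\in\mathcal J$, and write $h,i,\delta$ for $h_J,i_J,\delta_J$. All quantities in this step depend on $J$. For a parameter $\theta\in(0,1]$ let $\Gamma_j:=0$ for $j\le i$ and
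$$\Gamma_j:=\theta\delta\,G(\delta2^j)/8\quad\text{for }i<j\le J.$$
This sequence is nondecreasing. Define
$$c_0:=M+\epsilon,\qquad c_j:=2c_{j-1}-(\Gamma_j-\Gamma_{j-1}).$$
Then $2^{-j}c_j$ is nonincreasing. Summation by parts gives
$$M+\epsilon-2^{-J}c_J=\sum_{j=1}^J2^{-j}(\Gamma_j-\Gamma_{j-1})\ge\frac12\sum_{j=1}^J2^{-j}\Gamma_j=\frac{\theta\delta\,T(\delta;i,J)}{16}.$$
The left side is proportional to $\theta$. By (6) we can fix $\theta$ so that $c_J=\delta2^J$. Then, for all $j\le J$,
$$c_j\ge\delta2^j,\qquad8\Gamma_j\le\delta\,G(c_j).\tag{11}$$

To absorb lower-order losses, let $e_j:=0$ for $j\le i$ and
$$e_j:=2e_{j-1}+2^{2j/3}+(M+1)2^h\quad\text{for }i<j\le J.$$
The sequence $2^{-j}e_j$ is nondecreasing and is bounded by $4\cdot2^{-i/3}+(M+1)2^{h-i}$. Put $r_j:=c_j+e_j$, so that $r_J\le\delta'_J2^J$.

A *target* consists of a $J\in\mathcal J$ and a dyadic interval $B\subseteq[1,2^J]$ of level $j\ge h_J$. Let $P_B$ be the marginal of $P_J$ on $B$, regarded as a distribution on words of length $2^j$. When a target is discussed, the symbols $h,i,\delta,\Gamma,c,e,r$ refer to its own $J$.

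If a target of length $n=2^j$ has $j>i$, then $n>2^{i_0}$ and $J<n^{1/3}$. Hence the number of such targets of length $n$, over all $J$, is at most $2^{n^{1/3}+1}\le2^{\sqrt n}$.

We shall construct a positive $Z$ satisfying
$$Z(uv)\ge2^{-\epsilon}Z(u)Z(v)\quad\text{for all words }u,v,\tag{12}$$
$$Z(y)\ge2^{-r_j}P_B(y)\quad\text{for all targets of level }j\text{ and all }y\in\mathcal X^{2^j}.\tag{13}$$
Inequality (13) for $B=[1,2^J]$ gives (8).

*Step 2: the definition of $Z$.* We define signed measures $D_n$ and $Z_n$ on $\mathcal X^n$ by recursion on $n$, omitting the subscript when the argument is a word. Let $D_1$ be the uniform distribution. Let $Z$ equal $1$ on the empty word, and otherwise put
$$Z(y):=\sum_{y=y^1\cdots y^r}D(y^1)\cdots D(y^r),\tag{14}$$
where the sum is over all factorizations of $y$ into nonempty words.

Consider a target of length $n=2^j$ with $j>i$. Put $s:=\max(2^{\lceil j/2\rceil},2^h)$, so that
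$$\sqrt n\le s\le2\sqrt n+2^h,\qquad s<n.$$
Call the target *active* if $G(c_j)\ge2s$. For an active target, let $b=2^p$ be the largest power of two with $b\le n$ and $2b\le G(c_j)$. Then $b\ge s$. Divide $B$ into $n/b\le\sqrt n$ dyadic *cells* $C$ of length $b$. Let $\pi$ be the product of $b/s$ copies of $Z_s$, and define the *correction*
$$D^B:=2^{-r_j}\bigotimes_C(P_C-\pi).$$
For $n\ge2$ let $D_n$ be the sum of the corrections of all active targets of length $n$ (zero if there are none).

The recursion is well founded because $s<n$. By induction, each $D_n$ with $n\ge2$ has total mass $0$, and each $Z_n$ has total mass $1$.

Sorting the factorizations in (14) according to whether a factor crosses the boundary between $u$ and $v$, we get
$$Z(uv)=Z(u)Z(v)+\sum Z(u')\,D(u''v'')\,Z(v').\tag{15}$$
The sum is over all decompositions $u=u'u''$ and $v=v''v'$ with $u''$ and $v''$ nonempty.

*Step 3: the negative terms are small.* Assume that positivity of $Z$, (12) and (13) are known for all lengths less than $n$. Let $A_n\ge0$ be the sum of $2^{-r_j}P_B$ over the active targets of length $n$. We show that, for nonempty $u,v$ with $|uv|=n$,
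$$D(uv)\ge A_n(uv)-\zeta_nZ(u)Z(v).\tag{16}$$

Fix an active target of length $n=2^j$, and identify the positions of $uv$ with $B$. Expanding the product gives
$$D^B=2^{-r_j}\sum_H(-1)^{|H|}P^H.$$
Here $H$ runs over sets of cells, which we call *holes*. The distribution $P^H$ is the product of $\pi$ on the holes and of $P_C$ on the other cells. Since $b\ge2^h$, we have $P^\varnothing=P_B$. Fix $H\ne\varnothing$ and partition $B$ into pieces as follows.

1. Divide the holes into *filler pieces* of length $s$. Divide the rest of $B$ into maximal dyadic intervals, called *target pieces*.
2. As long as the boundary between $u$ and $v$ lies strictly inside a target piece of level greater than $h$, replace that piece by its two halves.
3. If the boundary still lies strictly inside a piece, break that piece into single letters. Its length is at most $s$.

There are at most $n/s+j+s\le2\sqrt n+s$ pieces in the end, and none of them crosses the boundary.

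Give a target piece of level $l$ the *cost* $c_l$. We claim that the total cost is at most $c_j$. If $b=n$, there are no target pieces. If $b<n$, then $4b>G(c_j)$, and (11) gives
$$c_p\ge\delta b\ge2\Gamma_j.$$
After operation 1, the cost inside any dyadic interval of level $l\in[p,j]$ that contains a hole is at most $c_l-c_p+\Gamma_l$. This is clear for $l=p$. For $l>p$, one half of the interval contains a hole, and by induction it costs at most $c_{l-1}-c_p+\Gamma_{l-1}$. The other half costs at most $c_{l-1}$, whether or not it contains a hole. The sum of these bounds is $c_l-c_p+\Gamma_l$, as required.

Halving a piece of level $l$ adds $\Gamma_l-\Gamma_{l-1}$ to the cost. This happens at most once on each level, so operation 2 adds at most $\Gamma_j$. Operation 3 adds nothing, since the single letters are not counted as target pieces. The total cost is thus at most $c_j-c_p+2\Gamma_j\le c_j$, which proves the claim.

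All target pieces have level less than $j$, and $2^{-l}e_l$ is nondecreasing. Hence the sum of their $e_l$ is at most $2e_{j-1}$.

Now use (12) to split $u$ and $v$ into the pieces, and apply (13) to each target piece. The distribution $P^H$ is the product of its marginals on the pieces obtained after operation 2, and on a filler piece this marginal is $Z_s$. On the piece broken in operation 3, the marginal is at most $1$, while the product of $Z$ over its letters is at least $2^{-Ms}$. It follows that
$$Z(u)Z(v)\ge2^{-2\sqrt n-(M+1)s-c_j-2e_{j-1}}P^H(uv).$$
By the definition of $e_j$ and the bound $s\le2\sqrt n+2^h$,
$$2^{-r_j}P^H(uv)\le2^{-n^{2/3}+(2M+4)\sqrt n}Z(u)Z(v).$$
Summing over at most $2^{\sqrt n}$ sets $H$ and at most $2^{\sqrt n}$ targets proves (16).

*Step 4: the induction.* Positivity, (12) and (13) are immediate for words of length at most $1$. Suppose that they hold for all lengths less than $n$. Then (16) holds for all lengths up to $n$. Let $u,v$ be nonempty with $|uv|=n$. In (15) we have $Z(u')Z(u'')\le2Z(u)$ and $Z(v'')Z(v')\le2Z(v)$, and fewer than $m$ terms have $|u''v''|=m$. Therefore, by (10),
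$$Z(uv)\ge\Big(1-4\sum_mm\zeta_m\Big)Z(u)Z(v)+A_n(uv)\ge2^{-\epsilon}Z(u)Z(v)+A_n(uv).$$
This proves positivity and (12) for length $n$, as well as (13) for active targets.

For a target with $j\le i$, inequality (12) gives $Z(y)\ge2^{-(M+\epsilon)n}=2^{-r_j}$, which implies (13).

For an inactive target with $j>i$, inequality (11) gives $\Gamma_j\le Ms/4$. The distribution $P_B$ is the product of its marginals on the two halves of $B$, so $Z_n\ge2^{-1-2r_{j-1}}P_B$. Finally,
$$1+2r_{j-1}\le c_j+2e_{j-1}+1+Ms/4\le r_j.$$
This completes the induction.

*Step 5: the stationary process.* For a finite interval $V\subset\mathbb Z$, let $Z_V$ be the distribution $Z_{|V|}$ placed on $V$. By (14), it is a sum over families of disjoint subintervals of $V$ of length at least $2$. Each term carries $D$ on these subintervals and the uniform law elsewhere.

Take the marginal of $Z_V$ on a fixed interval $I\subseteq V$. Every family containing an interval disjoint from $I$ contributes zero, because $D_n$ has total mass zero. The contribution of any other family does not depend on $V$, as long as $V$ contains the family. Since $\|D_n\|\le2^{2\sqrt n-n^{2/3}}\le\zeta_n$ whenever $D_n\ne0$, $n\ge2$, the norms of all these contributions sum to at most
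$$\prod_{n\ge2}(1+\zeta_n)^{n+|I|}<\infty.$$
The marginals therefore converge as $V\uparrow\mathbb Z$. The limits are consistent probability distributions, and the sums that define them are invariant under translation. They define a stationary process $\mu$.

By (12), $\sum_{u,v}Z(uyv)\ge Z(y)/4$, where $u$ and $v$ run over words of any two given lengths. Hence $\mu(y)\ge Z(y)/4$, and another use of (12) gives (7).

*Step 6: the mixing rate.* Fix $m\ge1$. Regard the positions $\le0$ as the past and the positions $\ge m$ as the future. Put $z:=\lfloor(m-1)/2\rfloor$, and apply (15) to $Z_V$ with the boundary between $z$ and $z+1$. This writes $Z_V$ as a product distribution plus a sum of terms $Z\otimes D^B\otimes Z$, in which a correction is placed across the boundary. Now sum out the letters at the positions $1,\dots,m-1$.

If the cells of a correction have length $b$ with $2b<m$, then the cell containing $z$ lies within $[1,m-1]$. The corresponding term vanishes.

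If $2b\ge m$, then $m\le G(c_j)$, that is, $2^{-c_j}<a_m$. In this case
$$\|D^B\|\le2^{\sqrt n-r_j}\le2^{\sqrt n-n^{2/3}}a_m.$$
There are at most $2^{\sqrt n}$ corrections of length $n$, and each has fewer than $n$ placements across the boundary. By (10), the surviving terms have total norm at most $a_m\sum_nn\zeta_n\le a_m/8$.

Thus, under $Z_V$, the joint law of past and future is within $a_m/8$ in norm of some product distribution. It is then within $3a_m/8$ of the product of its own marginals. This bound passes to the limit $V\uparrow\mathbb Z$ on every finite set of coordinates, and hence it holds for $\mu$. So $\beta(m)\le a_m$ for all $m$, and $\mu\in\mathcal S_\beta(a)$. ∎

## References

W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 13:2409–2463, 2001.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

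W. Bryc. On large deviations for uniformly strong mixing sequences. *Stochastic Processes and their Applications*, 41:191–202, 1992.

W. Bryc and A. Dembo. Large deviations and strong mixing. *Annales de l'I.H.P. Probabilités et Statistiques*, 32:549–569, 1996.

W. Bryc and W. Smolenski. On the convergence of averages of mixing sequences. *Journal of Theoretical Probability*, 6(3), 1993.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38:1258–1270, 1992.

F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections*, 5:273–292, 2009. arXiv:1202.4777.

B. Ryabko. Twice-universal coding. *Problems of Information Transmission*, 20:173–177, 1984.

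B. Ryabko. Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24:87–96, 1988.

D. Ryabko. On the relation between realizable and nonrealizable cases of the sequence prediction problem. *Journal of Machine Learning Research*, 12:2161–2180, 2011.

D. Ryabko. *Universal Time-Series Forecasting with Mixture Predictors*. Springer, 2020. arXiv:2010.00297.

D. Ryabko and B. Ryabko. Predicting the outcomes of every process for which an asymptotically accurate stationary predictor exists is impossible. arXiv:1509.07776, 2015.

A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261, 2005.

J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.

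J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Transactions on Information Theory*, 24:530–536, 1978.
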